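# Sharp Depth and Degree Dependence for Imbalanced Transductive Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Teimuri et al. (2025) gave a class-by-class risk bound for graph convolutional networks (GCNs) with Frobenius-bounded weights and Lipschitz activations. At depth $d$, its complexity term contains $\sqrt d\,\Delta_i^{d-1}$, where $\Delta_i$ is the largest degree in class $i$ divided by the smallest degree in the graph. Under the same assumptions, we replace this factor by $\sqrt{d\,\bar\Delta_i\log(2\Delta)}$. Here $\bar\Delta_i\le\Delta_i$ uses the average degree of the class, and $\Delta$ is the degree ratio of the whole graph. The bound holds at every width and has no logarithm of the depth or sample size. A matching lower bound shows that its joint dependence on depth, degrees and sample sizes is optimal in the worst case. We also correct the sample-size dependence of the earlier bound.

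## 1 Introduction

In transductive node classification, a learner sees a whole graph and a few labels, and must predict the remaining labels. When some classes have few labeled nodes, a small average error can hide a large error on those classes. A guarantee is therefore needed for each class.

Teimuri et al. (2025, Theorem 4.6) stated a bound built from such class-wise terms. For a class with $m_i$ labeled and $u_i$ unlabeled nodes, their complexity term has order

$$
\frac{M}{\gamma}\cdot\frac{\sqrt d\;\Delta_i^{\,d-1}}{\sqrt{m_i+u_i}}, \tag{1}
$$

where $\gamma$ is the margin and $M$ is the product of the feature and weight norms. This is exponential in depth whenever $\Delta_i>1$, even if $M=1$.

The main obstacle to a better bound is that the activation need not be homogeneous. By rescaling its weights, a wide layer can change the shape of its nonlinearity. The usual contraction inequality requires that shape to be fixed. Our contributions are the following.

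- We prove a class-wise risk bound with complexity term
$$
\frac{CM}{\gamma}\sqrt{d\,\bar\Delta_i\log(2\Delta)\Big(\frac1{m_i}+\frac1{u_i}\Big)}
$$
for every 1-Lipschitz activation that vanishes at zero. The main tool is a contraction inequality in which the Lipschitz function is chosen inside the supremum.
- We prove a matching lower bound for one fixed monotone activation. We also show that a factor $\sqrt d$ already occurs for $\tanh$.

## 2 Related works

**Generalization Error and Node Classification:** Transductive Rademacher complexity is due to El-Yaniv and Pechyony (2009). Esser et al. (2021) applied it to GCNs and obtained bounds that are exponential in depth. Lv (2021) treated GCNs with one hidden layer. Martirosyan et al. (2026) avoid powers of the degree ratio under spectral-norm constraints. For nonlinear GCNs on $N$ nodes, however, their complexity bound is proportional to $\|\mathbf X\|_F/\sqrt N$, which does not decay for unit-norm features. The closest work is Teimuri et al. (2025), whose setting and class decomposition we use. Our normalization by the square roots of the degrees is familiar from work on oversmoothing (Oono and Suzuki, 2020).

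**Norm-based Bounds without Graphs:** Golowich et al. (2018) proved an $O(M\sqrt{d/n})$ bound on $n$ samples for positively homogeneous activations, and Sellke (2023) refined it. For general Lipschitz activations, Vardi et al. (2022) treated one hidden layer, and Magen and Shamir (2023) treated deep networks with a strong dependence on depth. Nakhleh and Nowak (2026) obtain a depth factor $\sqrt{d\log(edn)}$ for standard activations such as $\tanh$. Shamir (2026) allows every Lipschitz activation, with a finer dependence on the norms but the slower rate $\tilde O(n^{-1/4})$.

We borrow three ideas from this line of work. Peeling layers inside an exponential moment comes from Golowich et al. Convex hulls of rescaled activations appear in Nakhleh and Nowak. Charging errors to the norm lost in each layer appears in Shamir.

**Gaussian Comparison:** The chain rule of Maurer (2016) permits a class of outer functions, but loses a constant factor at each layer. Mourtada (2023) showed that a fixed contraction cannot increase the Wills functional, which is an exponential moment of a Gaussian supremum. Inequality (5) below is a variant of that result. We also use the correspondence between contractions and monotone operators (Minty, 1962), and an elementary case of the change of measure under monotone shifts (see Üstünel and Zakai, 2000).

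## 3 Preliminaries

**Notations:** The letters $C,c$ denote positive universal constants that may change between lines. We write $x^\pm=\max(\pm x,0)$. Products and quotients of vectors are taken entrywise. The set of 1-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ is denoted by $\mathrm{Lip}_0$.

**Graph data samples:** We fix a finite simple undirected graph with adjacency matrix $\mathbf A$, a feature matrix $\mathbf X$ with rows $x_v$, and labels $y_v\in\{\pm1\}$. The two classes $\mathcal C_1,\mathcal C_2$ have sizes $n_i=m_i+u_i$, with $m_i,u_i\ge1$. A uniformly random subset of $m_i$ nodes of $\mathcal C_i$ is labeled. This covers a uniform split of the whole graph, after conditioning on the class counts. With $D_v=\deg(v)+1$ and $D_{\min}=\min_vD_v$, put

$$
Q_i=\frac1{m_i}+\frac1{u_i},\quad
\Delta=\max_v\frac{D_v}{D_{\min}},\quad
\Delta_i=\max_{v\in\mathcal C_i}\frac{D_v}{D_{\min}},\quad
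\bar\Delta_i=\frac1{n_i}\sum_{v\in\mathcal C_i}\frac{D_v}{D_{\min}}.
$$

**Graph filters:** A network of depth $d$ with filter $\mathbf F$ is given by

$$
H_0=\mathbf X,\qquad H_l=\varphi(\mathbf FH_{l-1}\theta_l)\quad(1\le l<d),\qquad h=H_{d-1}\theta_d,
$$

where $\theta_d$ is a vector. The GCN filter is $\mathbf F=D^{-1/2}(\mathbf A+I)D^{-1/2}$, where $D=\operatorname{diag}(D_v)$. It fixes the vector $b_v=\sqrt{D_v/D_{\min}}$.

**True and empirical risks:** The empirical risk $R_\gamma(\mathbf Z_{m_i},h)$ is the average of $\min\{1,(1-y_vh(v)/\gamma)^+\}$ over the labeled nodes of $\mathcal C_i$. The true risk $R(\mathbf Z_{u_i},h)$ is the fraction of its unlabeled nodes with $y_vh(v)\le0$. The overall risk is $R(\mathbf Z_u,h)=\sum_i\frac{u_i}uR(\mathbf Z_{u_i},h)$, where $u=u_1+u_2$.

## 4 The Generalization Error of GCNs under Class Imbalance

The proofs are in the appendices. Our assumptions are those of Teimuri et al. (2025).

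**Assumption 4.1 (Features).** $\|x_v\|_2\le B_f$ for all $v$.

**Assumption 4.2 (Parameters).** $\|\theta_j\|_F\le U_F(j)$ for all $j$.

**Assumption 4.3 (Activation).** $\varphi\in\mathrm{Lip}_0$.

Let $\mathcal H$ be the class of all such networks, of all widths, and let $M=B_f\prod_{j=1}^dU_F(j)$. The transductive Rademacher complexity of class $i$ is

$$
\mathfrak R_i(\mathcal H)=Q_i\,\mathbb E\sup_{h\in\mathcal H}\sum_{v\in\mathcal C_i}\epsilon_vh(v).
$$

The $\epsilon_v$ are independent, take each of the values $\pm1$ with probability $m_iu_i/n_i^2$, and otherwise vanish. We start with the known reduction to this quantity.

**Proposition 4.4 (El-Yaniv and Pechyony, applied to each class).** Let $c_0=\sqrt{32\log(4e)/3}$, let $S_i=\frac{n_i}{(n_i-1/2)(1-1/(2\max(m_i,u_i)))}$, and put

$$
\varepsilon_i(\delta)=c_0Q_i\sqrt{\min(m_i,u_i)}+\sqrt{\tfrac12S_iQ_i\log(2/\delta)}.
$$

For fixed $\gamma>0$, with probability at least $1-\delta$, for all $h\in\mathcal H$ and $i=1,2$,

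$$
R(\mathbf Z_{u_i},h)\le R_\gamma(\mathbf Z_{m_i},h)+\mathfrak R_i(\mathcal H)/\gamma+\varepsilon_i(\delta).
$$

Our main estimate is the following.

**Proposition 4.5.** Let Assumptions 4.1–4.3 hold. Let $\mathbf F$ be any entrywise nonnegative filter with $\mathbf Fb=b$ for a vector satisfying $1\le b_v\le\sqrt\Delta$. For every set $I$ of nodes and independent standard Gaussians $g_v$,

$$
\mathbb E\sup_{h\in\mathcal H}\sum_{v\in I}g_vh(v)\le CM\sqrt{d\log(2\Delta)\sum_{v\in I}b_v^2}.
$$

In particular, the GCN filter satisfies $\mathfrak R_i(\mathcal H)\le CM\sqrt{d\,\bar\Delta_i\log(2\Delta)\,Q_i}$.

The two propositions give the risk bound.

**Theorem 4.6 (Upper bound).** Consider a GCN under Assumptions 4.1–4.3, and fix $\gamma>0$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and $i=1,2$,

$$
R(\mathbf Z_{u_i},h)\le R_\gamma(\mathbf Z_{m_i},h)+\frac{CM}{\gamma}\sqrt{d\,\bar\Delta_i\log(2\Delta)\,Q_i}+\varepsilon_i(\delta). \tag{2}
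$$

Consequently, $R(\mathbf Z_u,h)$ is at most the average of the right-hand sides with weights $u_i/u$.

**Theorem 4.7 (Lower bound).** Let $B_f=U_F(j)=1$ for all $j$, and use the GCN filter.

(a) There is a nondecreasing $\varphi\in\mathrm{Lip}_0$ with the following property. For all $d\ge3$, $\Delta_0\ge256$, $1\le\Lambda\le\Delta_0$ and $m_1,u_1\ge1$, there is a graph with $\Delta\le\Delta_0$ and $\bar\Delta_1=\Delta_1\le\Lambda$ such that, for $\gamma=\sqrt\Lambda/30$, both

$$
\mathbb E\sup_{h\in\mathcal H}\big[R(\mathbf Z_{u_1},h)-R_\gamma(\mathbf Z_{m_1},h)\big]
\qquad\text{and}\qquad \frac{\mathfrak R_1(\mathcal H)}\gamma
$$

are at least

$$
c\min\Big\{1,\ \frac1\gamma\sqrt{d\,\Lambda\log(2\Delta_0)\,Q_1}\Big\}.
$$

(b) Let $\varphi=\tanh$. For all $d\ge4$ and $m_1,u_1\ge1$, there is a graph with $\Delta_1=1$, $\Delta\le36d$ and $\mathfrak R_1(\mathcal H)\ge c\min\{1,\sqrt{dQ_1}\}$.

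**Convergence rate discussion:** The rate $\sqrt{Q_i}$ agrees with (1) when $m_i\asymp u_i$. When $m_i\ll u_i$, the printed rate in (1) is false, as Appendix B.4 shows. Its derivation moves $\mathbb E\epsilon_v^2$ out of a square root without taking its root. Correcting that step gives the rate $\sqrt{Q_i}$.

**Average and Maximum Degrees:** For a class containing a node of maximum degree, $\sqrt{\bar\Delta_i\log(2\Delta)}\le\Delta_i$ at every depth. For the other class, one might hope to remove the global quantity $\log(2\Delta)$. Theorem 4.7(a) with $\Lambda=1$ rules this out. High-degree nodes outside a class can increase the capacity of the network on that class.

**Discussion:** Degree normalization puts the signals of different nodes on different scales. Each layer can make an independent choice on each of about $\log\Delta$ scales, which gives the lower bound. The upper bound shows that all further freedom in a layer is paid for by the decrease of one bounded convex potential.

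## 5 Conclusion and Future Works

We determined the worst-case dependence of the class-wise bound on depth, degrees and sample sizes. The optimality statement concerns (2), uniformly over graphs and admissible activations, and is attained at margins of order $M\sqrt{\bar\Delta_i}$. It does not exclude smaller bounds for a particular activation, for nearly regular graphs, at smaller margins, or for the overall risk alone. The constant $C$ given by our proof is large, and reducing it would be necessary for numerical use.

## Appendix A: Auxiliary lemmas

Throughout this appendix, $T$ is a finite ordered set, $(a_t)_{t\in T}$ are arbitrary reals, and $\nu$ is a finite measure on a finite set. No constant depends on the total mass of $\nu$. The letter $G$ denotes an isonormal process, that is, a centered linear Gaussian process with $\mathbb EG(f)G(g)=\langle f,g\rangle$. Functions $f,g$ are *comonotone* if $(f(v)-f(v'))(g(v)-g(v'))\ge0$ for all $v,v'$. For $f\ge0$, let $f^*$ be its nonincreasing rearrangement on $(0,\infty)$ with respect to $\nu$.

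We use three standard facts.

**(F1)** If $\|\tilde f_t-\tilde f_{t'}\|\le\|f_t-f_{t'}\|$ for all $t,t'$, then $\mathbb E\max_t[G(\tilde f_t)+a_t]\le\mathbb E\max_t[G(f_t)+a_t]$. The two families may lie in different Hilbert spaces. This is the Sudakov–Fernique inequality with offsets (Vitale, 2000).

**(F2)** For $f,g\ge0$, the Hardy–Littlewood inequality states that $\langle f,g\rangle\le\int f^*g^*$, with equality for comonotone pairs. Hence any two nonnegative comonotone pairs $(f,g)$ and $(f',g')$ satisfy

$$
\langle f-f',g-g'\rangle\ge\int(f^*-f'^*)(g^*-g'^*).
$$

**(F3)** If $\psi:[0,q]\to[0,a]$ is a nonincreasing step function and $W$ is continuous with $W(0)=0$, then summation by parts gives $|\int_0^q\psi\,dW|\le a\max_{[0,q]}|W|$.

**Lemma A.1 (Monotone shifts).** Suppose that $\langle v_t-v_{t'},w_t-w_{t'}\rangle\ge0$ for all $t,t'$. Let $\hat t$ be the first maximizer of $G(v_t)+a_t$. Then $\mathbb EG(w_{\hat t})\ge0$, and for $x,\sigma>0$,

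$$
\mathbb P\big(-G(w_{\hat t})>x,\ \|w_{\hat t}\|\le\sigma\big)\le e^{-x^2/(2\sigma^2)}.
$$

*Proof.* Work in the span of the vectors and write $G=\langle\xi,\cdot\rangle$. Let $E_t$ be the set of $\xi$ for which $\hat t=t$, and fix $\lambda>0$.

We claim that the sets $E_t+\lambda w_t$ are disjoint. Suppose that $\xi\in E_t$, $\xi'\in E_{t'}$ and $\xi+\lambda w_t=\xi'+\lambda w_{t'}$. Then $\langle\xi-\xi',v_t-v_{t'}\rangle\le0$. This inner product is the advantage of $t$ over $t'$ at $\xi$ plus the advantage of $t'$ over $t$ at $\xi'$. Both advantages are nonnegative, so both vanish. The tie-breaking rule then gives $t=t'$.

Summing the Gaussian measures of these disjoint sets yields

$$
\mathbb E\exp\big\{-\lambda G(w_{\hat t})-\lambda^2\|w_{\hat t}\|^2/2\big\}\le1.
$$

Jensen's inequality and $\lambda\downarrow0$ give the first assertion. Markov's inequality with $\lambda=x/\sigma^2$ gives the second. ∎

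**Lemma A.2 (Comparison).** Let $0<\kappa\le1$. Let $p_t,r_t,e_t\in L^2(\nu)$, and let $A_t$ belong to a Hilbert space $\mathsf H$. Suppose that, for all $t,t'$:

1. $|p_t|\le1$, $|e_t|\le\kappa^7$, $p_te_t\ge0$, and $p_t,e_t$ are comonotone.
2. $\langle p_t,r_t\rangle\ge0$ and $\langle p_t-p_{t'},r_t-r_{t'}\rangle+\|A_t-A_{t'}\|^2\ge0$.

If $G'$ is an independent isonormal process on $\mathsf H$, then

$$
\mathbb E\max_t\exp\{G(p_t-r_t-e_t)+a_t-\pi\kappa\|e_t\|_1\}
\le C\,\mathbb E\max_t\exp\{G(p_t+r_t+e_t)+2G'(A_t)+a_t\}.
$$

*Proof.* Let $Z$ and $Z'$ be the maxima of the exponents on the left and right. We first prove that

$$
\mathbb EZ\le\mathbb EZ'+C. \tag{3}
$$

*Step 1: interpolation.* Take independent isonormal processes $G_1,G_2$ on $L^2(\nu)\oplus\mathsf H$ and independent Brownian motions $W^\pm$. Put

$$
Y_t=\sum_\pm\int_0^\infty(1+x)^{-3/4}(p_t^\pm)^*(x)\,dW^\pm(x).
$$

Since $\int_0^\infty(1+x)^{-3/2}dx=2$, (F3) and Doob's inequality give $\mathbb E\max_t|Y_t|\le C$.

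For $\omega\in[0,\pi]$, the processes $\zeta=\cos\omega\,G_1+\sin\omega\,G_2$ and $\xi=\sin\omega\,G_1-\cos\omega\,G_2$ are independent and isonormal. Moreover, $G_1=\cos\omega\,\zeta+\sin\omega\,\xi$. Define

$$
X_t(\omega)=G_1(p_t,A_t)+\zeta(r_t+e_t,A_t)+Y_t+a_t-\omega\kappa\|e_t\|_1.
$$

The expected maxima at $\omega=0$ and $\omega=\pi$ are within $C$ of $\mathbb EZ'$ and $\mathbb EZ$, respectively. The maximum is Lipschitz in $\omega$. If $\hat t$ is the first maximizer, its derivative is almost everywhere

$$
-\xi(r_{\hat t},A_{\hat t})+\big[-\xi(e_{\hat t},0)-\kappa\|e_{\hat t}\|_1\big]. \tag{4}
$$

Condition on $\zeta,W^\pm$ and apply Lemma A.1 with $v_t=\sin\omega\,(p_t,A_t)$ and $w_t=(r_t,A_t)$. By hypothesis 2, the first term of (4) has nonpositive mean.

*Step 2: level sets of $e_t$.* Fix $s>0$ and an integer $j\ge0$. Let $B_t=\{e_t>s\}$ and $q_t=\nu(B_t)$. In $L^2(\nu)\oplus\mathsf H\oplus L^2(0,\infty)$, define

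$$
\begin{aligned}
v_t&=\big(\sin\omega\,p_t,\ \sin\omega\,A_t,\ (1+x)^{-3/4}(p_t^+)^*\big),\\
w_t&=\big(\mathbf 1_{B_t},\ 0,\ -\sin\omega\,(1+x)^{3/4}(\mathbf 1_{[0,q_t]}-\mathbf 1_{[0,j]})\big).
\end{aligned}
$$

The function $p_t^-$ vanishes on $B_t$, and $p_t^+,\mathbf 1_{B_t}$ are comonotone. Therefore (F2) gives

$$
\langle p_t-p_{t'},\mathbf 1_{B_t}-\mathbf 1_{B_{t'}}\rangle
\ge\int\big((p_t^+)^*-(p_{t'}^+)^*\big)\big(\mathbf 1_{[0,q_t]}-\mathbf 1_{[0,q_{t'}]}\big).
$$

It follows that $\langle v_t-v_{t'},w_t-w_{t'}\rangle\ge0$. So Lemma A.1 applies to the process $\tilde G=(\xi,W^+)$, conditionally on $\zeta,W^-$.

On the event $\lfloor q_{\hat t}\rfloor=j$, we have $\|w_{\hat t}\|^2\le\sigma_j^2:=2(j+2)^{3/2}$ and

$$
-\xi(\mathbf 1_{B_{\hat t}},0)\le-\tilde G(w_{\hat t})+\max_{j\le q\le j+1}\Big(-\int_j^q(1+x)^{3/4}dW^+\Big).
$$

The martingale in the last term has total variance at most $\sigma_j^2$. Lemma A.1 and the reflection principle now give, for $x>0$,

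$$
\mathbb P\big(-\xi(\mathbf 1_{B_{\hat t}},0)>x,\ \lfloor q_{\hat t}\rfloor=j\big)\le2e^{-x^2/(8\sigma_j^2)}.
$$

The maximizer $\hat t$ does not depend on $j$, so we may sum over $j$:

$$
\mathbb E\big[-\xi(\mathbf 1_{B_{\hat t}},0)-\kappa q_{\hat t}\big]
\le\sum_{j\ge0}\int_{\kappa j}^\infty2e^{-x^2/(8\sigma_j^2)}dx
\le C\sum_{j\ge0}(j+2)^{3/4}e^{-\kappa^2\sqrt j/84}\le C\kappa^{-7}.
$$

The same argument applies to $(-p_t,-e_t)$, using $-\xi$ and $W^-$. Integrating both estimates over $s\in(0,\kappa^7)$ shows that the bracket in (4) has mean at most $C$. Integrating over $\omega$ proves (3).

*Step 3: exponential moments.* Place $n$ copies of the family on disjoint copies of the measure space and orthogonal copies of $\mathsf H$, extending all functions by zero. Hypotheses 1 and 2 remain true because $p_te_t\ge0$ and $\langle p_t,r_t\rangle\ge0$.

Add an independent standard Gumbel variable $\Gamma_k$ to all offsets in copy $k$, and apply (3) conditionally on these variables. Since $\mathbb E\max_k(z_k+\Gamma_k)=\log\sum_ke^{z_k}+\mathbb E\Gamma_1$ for fixed $z_k$, we obtain

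$$
\mathbb E\log\frac1n\sum_{k=1}^ne^{Z_k}\le\mathbb E\log\frac1n\sum_{k=1}^ne^{Z'_k}+C,
$$

where $(Z_k)$ and $(Z_k')$ are i.i.d. copies of $Z$ and $Z'$. Each logarithm lies between the sample mean of the variables and the sample mean of their exponentials, so it is uniformly integrable. The law of large numbers gives $\log\mathbb Ee^Z\le\log\mathbb Ee^{Z'}+C$. ∎

Step 3 also applies to (F1), provided that $\|\tilde f_t\|\le\|f_t\|$ for all $t$. Under that additional condition it gives

$$
\mathbb E\max_te^{G(\tilde f_t)+a_t}\le\mathbb E\max_te^{G(f_t)+a_t}. \tag{5}
$$

The next lemma allows a different contraction for every index.

**Lemma A.3 (Contraction with a varying function).** Let $0<\kappa\le1/2$, $|f_t|\le1$, $\phi_t\in\mathrm{Lip}_0$ and $\tilde f_t=\phi_t\circ f_t$. With norms taken with respect to $\nu$,

$$
\mathbb E\max_t\exp\Big\{G(\tilde f_t)+a_t-10\big(\|f_t\|_2^2-\|\tilde f_t\|_2^2\big)-2\kappa\|f_t-\tilde f_t\|_1\Big\}
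\le\kappa^{-C}\,\mathbb E\max_te^{G(f_t)+a_t}.
$$

*Proof.* We omit the index $t$ where possible. Put $p=(f+\tilde f)/2$ and $\rho=(f-\tilde f)/2$. Both are nondecreasing functions of $f$ that vanish when $f=0$. Thus they are comonotone and $p\rho\ge0$. Also $|p|,|\rho|\le1$ and $4\langle p,\rho\rangle=\|f\|_2^2-\|\tilde f\|_2^2$.

Let $L=\lceil7\log_2(1/\kappa)\rceil$ and $\tau=2^{-L}\le\kappa^7$. Let $e$ be $\rho$ clipped to $[-\tau,\tau]$, and put $r=\rho-e$. Hypothesis 1 of Lemma A.2 holds, and $\langle p,r\rangle\ge0$. We will partition $T$ into types on which the rest of hypothesis 2 holds.

*Step 1: types.* Set $\ell_0=0$ and $\ell_j=2^{j-1}\tau$ for $1\le j\le L+1$. With $\chi_j(x)=\min(x^+,\ell_{j+1})-\min(x^+,\ell_j)$, we have

$$
p^+=\sum_{j=0}^L\chi_j(p),\qquad r^+=\sum_{k=1}^L\chi_k(\rho).
$$

For $1\le k\le L+1$, let $J(k)$ be the largest $j\in\{0,\dots,L\}$ such that $p\ge\ell_j$ on $\{\rho>\ell_k\}$. The sequence $J$ is nondecreasing, and $J(L+1)=L$. For $1\le k\le L$, call $(j,k)$ *active* if $J(k)\le j\le J(k+1)$. Distinct active pairs have distinct sums $j+k$, so there are at most $2L$ of them.

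For an active pair, define

$$
c_{jk}=\ell_{j+1}\ell_{k+1}=2^{j+k}\tau^2,\quad
E_{jk}=\{p>\ell_j\}\cap\{\rho>\ell_k\},\quad
n_{jk}=1+\lfloor c_{jk}\nu(E_{jk})\rfloor.
$$

The two sets defining $E_{jk}$ are nested. Record one bit specifying which of them equals $E_{jk}$.

The *type* of $t$ consists of $J$, these bits and the integers $n_{jk}$, together with the same data for $(-p,-\rho)$. Let $|n|$ be the sum of the integers $n_{jk}$ for both signs. For each sign there are at most $4^L$ sequences $J$ and $4^L$ choices of bits. Since $\sum_{n\ge1}\exp(-n)<1$,

$$
\sum_{\text{types}}\exp(-|n|)\le256^L. \tag{6}
$$

On $E_{jk}$ we have $c_{jk}\le(2p+\tau)\,2\rho$. The numbers $c_{jk}/\tau^2$ are distinct powers of two, so $\sum c_{jk}\mathbf 1_{E_{jk}}\le8p^+\rho^++4\tau\rho^+$. Adding the two signs gives

$$
|n|\le4L+8\langle p,\rho\rangle+4\tau\|\rho\|_1. \tag{7}
$$

*Step 2: comparison within a type.* Fix $t,t'$ of the same type, and let $\delta$ denote the difference of a quantity between them. Because $p$ and $r$ never have opposite signs,

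$$
\langle\delta p,\delta r\rangle\ge\langle\delta(p^+),\delta(r^+)\rangle+\langle\delta(p^-),\delta(r^-)\rangle.
$$

The first term on the right is $\sum_{j,k}\langle\delta\chi_j(p),\delta\chi_k(\rho)\rangle$. The second is treated in the same way. An inactive pair falls into one of two cases.

- If $j<J(k)$, then $\chi_j(p)$ takes its largest possible value wherever $\chi_k(\rho)>0$.
- If $j>J(k+1)$, some point has $\rho>\ell_{k+1}$ and $p<\ell_j$. By comonotonicity, $\chi_k(\rho)$ takes its largest possible value wherever $\chi_j(p)>0$.

In either case, the values of $(\chi_j(p),\chi_k(\rho))$ for both indices lie in one coordinatewise totally ordered subset of $\mathbb R^2$. Hence inactive pairs contribute nonnegative terms.

For an active pair, define an element of $L^2(0,\infty)$ by

$$
A^{jk}=\frac12\left(\sqrt{\frac{\ell_{k+1}}{\ell_{j+1}}}\;\chi_j(p)^*-\sqrt{\frac{\ell_{j+1}}{\ell_{k+1}}}\;\chi_k(\rho)^*\right)\mathbf 1_{[0,\,n_{jk}/c_{jk}]}.
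$$

By the recorded bit, the same one of the two rearrangements vanishes beyond $n_{jk}/c_{jk}$ for both indices. Therefore (F2) and the inequality $xy\ge-\frac14(\alpha x-y/\alpha)^2$ give

$$
\langle\delta\chi_j(p),\delta\chi_k(\rho)\rangle\ge-\|\delta A^{jk}\|^2.
$$

So hypothesis 2 holds on the type, with $A_t$ the direct sum of the $A_t^{jk}$ over active pairs and both signs.

By (F3), the maximum of $|G'(A_t^{jk})|$ over the type is bounded by a variable distributed as $\sqrt{n_{jk}}\max_{[0,1]}|W|$, where $W$ is a Brownian motion. These variables are independent. The reflection principle gives

$$
\mathbb E\exp\Big(2\sqrt{n_{jk}}\max_{[0,1]}|W|\Big)\le4\exp(2n_{jk})\le\exp(4n_{jk}).
$$

Lemma A.2 now yields

$$
\mathbb E\max_{t\text{ of this type}}\exp\{G(\tilde f_t)+a_t-\pi\kappa\|e_t\|_1-5|n|\}
\le C\exp(-|n|)\,\mathbb E\max_{t\in T}e^{G(f_t)+a_t}.
$$

*Step 3: summation.* By (7) and $\tau\le\kappa/64$,

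$$
\pi\kappa\|e\|_1+5|n|\le20L+10\big(\|f\|_2^2-\|\tilde f\|_2^2\big)+2\kappa\|f-\tilde f\|_1.
$$

Summing over types with (6) proves the lemma, with the factor $C\exp(20L)\,256^L\le\kappa^{-C'}$. ∎

The last lemma provides a convex potential that pays for the $L^1$ penalty. We write $\mu(z)=\sum_v\mu_vz_v$.

**Lemma A.4 (Potential).** Let $\mu$ be a probability measure on the nodes, let $1\le b_v\le\sqrt\Delta$, and set $\eta=1/(10\sqrt\Delta)$. Define

$$
N_\mu(z)=\|z\|_{L^1(\mu)}+\max_v|z_v-\eta\mu(z)|,
$$

where the maximum runs over all nodes. If $\phi\in\mathrm{Lip}_0$ and $\tilde z=\phi(bz)/b$, then

$$
N_\mu(z)-N_\mu(\tilde z)\ge\eta\min_\pm\|\pm z-\tilde z\|_{L^1(\mu)}.
$$

*Proof.* The case $\tilde z=0$ is immediate. Otherwise, let the node $o$ maximize $|\tilde z_v-\eta\mu(\tilde z)|$. Then

$$
|\tilde z_o|\ge(1-2\eta)\|\tilde z\|_\infty\ge\tfrac12\|\tilde z\|_\infty>\eta|\mu(\tilde z)|.
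$$

The statement is invariant under changing the sign of $z$ or of $\tilde z$, with a corresponding reflection of $\phi$. So assume $z_o\ge\tilde z_o>0$. Put $\rho=z-\tilde z$ and $\lambda=|z|-|\tilde z|\ge0$. We claim that

$$
\rho_v\le\sqrt\Delta\,(\rho_o+5\lambda_v)\quad\text{for all }v. \tag{8}
$$

- If $b_vz_v\le b_oz_o$, then $b_v\rho_v\le b_o\rho_o$, since $x-\phi(x)$ is nondecreasing.
- If $b_vz_v>b_oz_o$ and $\tilde z_v\ge0$, then $\rho_v=\lambda_v$.
- If $b_vz_v>b_oz_o$ and $\tilde z_v<0$, then $b_v|\tilde z_v|\le b_o\tilde z_o-b_v\tilde z_v\le b_vz_v-b_oz_o$. Hence $b_v\lambda_v\ge b_oz_o\ge|\tilde z_v|/2$, and $\rho_v=\lambda_v+2|\tilde z_v|\le5\sqrt\Delta\,\lambda_v$.

This proves (8), which gives $2\eta\mu(\rho^+)\le\rho_o/5+\mu(\lambda)$. Finally,

$$
N_\mu(z)-N_\mu(\tilde z)\ge\mu(\lambda)+\rho_o-\eta\mu(\rho)
=\mu(\lambda)+\rho_o-2\eta\mu(\rho^+)+\eta\mu(|\rho|)\ge\eta\mu(|\rho|).\qquad∎
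$$

## Appendix B: Proofs and details of Section 4

### B.1 Proof of Proposition 4.4

Theorem 1 of El-Yaniv and Pechyony (2009) applies to any fixed set $\mathcal W\subset[0,1]^{n_i}$. It states that, with probability at least $1-\delta/2$, the unlabeled average of every $w\in\mathcal W$ exceeds its labeled average by at most

$$
Q_i\,\mathbb E\sup_{w\in\mathcal W}\sum_v\epsilon_vw_v+\varepsilon_i(\delta).
$$

Take $\mathcal W$ to be the set of margin-loss vectors on $\mathcal C_i$. The margin loss dominates the classification loss and is $1/\gamma$-Lipschitz. Conditionally on the support of $\epsilon$, the Rademacher contraction principle (Ledoux and Talagrand, 1991) bounds the first term by $\mathfrak R_i(\mathcal H)/\gamma$. Take a union bound over the two classes. ∎

### B.2 Proofs of Proposition 4.5 and Theorem 4.6

*Normalization.* The matrix $P=\operatorname{diag}(b)^{-1}\mathbf F\operatorname{diag}(b)$ is stochastic. Put $M_l=B_f\prod_{j\le l}U_F(j)$. Let $\mathcal Z_l$ be the set of vectors $H_lw/(M_lb)$, over all admissible weights and all $\|w\|_2\le1$. This set is symmetric, and $h/(Mb)\in\mathcal Z_{d-1}$ for every $h\in\mathcal H$.

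Let $\theta_{l,k}$ be a nonzero column of $\theta_l$, and put $s_k=M_{l-1}\|\theta_{l,k}\|_2$. Then $\mathbf FH_{l-1}\theta_{l,k}=s_kbz_k$ for some $z_k\in P\mathcal Z_{l-1}$. Thus

$$
\frac{H_lw}{M_lb}=\sum_k\frac{w_k\|\theta_{l,k}\|_2}{U_F(l)}\cdot\frac{\varphi(s_kbz_k)}{s_kb}.
$$

By Cauchy–Schwarz, the absolute values of the coefficients sum to at most one. The functions $\pm\varphi(s_k\,\cdot)/s_k$ and $0$ belong to $\mathrm{Lip}_0$. Therefore

$$
\mathcal Z_l\subset\operatorname{conv}\{\phi(bz)/b:\ z\in P\mathcal Z_{l-1},\ \phi\in\mathrm{Lip}_0\}. \tag{9}
$$

By induction, all these vectors have entries in $[-1,1]$.

Fix $\beta>0$. For a probability measure $\mu$ on the nodes, define $G_\mu(z)=\sum_v\sqrt{\mu_v}\,g_vz_v$ and

$$
V_\mu(z)=10\|z\|_{L^2(\mu)}^2+N_\mu(z),\qquad
\Phi(\mathcal Z,\mu)=\mathbb E\sup_{z\in\mathcal Z}\exp\{\beta G_\mu(z)+\beta^2V_\mu(z)\}.
$$

The function $V_\mu$ is even and convex, and $0\le V_\mu(z)\le13$ when $\|z\|_\infty\le1$. In particular, taking a convex hull does not change $\Phi$. By separability and monotone convergence, it suffices to consider finite subfamilies in the comparisons below.

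*Activation step.* Take $\tilde z_t=\phi_t(bz_t)/b$ with $z_t\in P\mathcal Z_{l-1}$. Replacing $(z_t,\phi_t)$ by $(-z_t,\phi_t(-\,\cdot))$ leaves $\tilde z_t$ unchanged. By Lemma A.4, we may therefore assume that

$$
N_\mu(z_t)-N_\mu(\tilde z_t)\ge\eta\|z_t-\tilde z_t\|_{L^1(\mu)}.
$$

Set

$$
f_t=\frac{bz_t}{\sqrt\Delta},\qquad
\tilde f_t=\frac{b\tilde z_t}{\sqrt\Delta},\qquad
\nu=\frac{\beta^2\Delta\,\mu}{b^2},\qquad
\kappa=\frac1{20\Delta},\qquad a_t=\beta^2V_\mu(z_t).
$$

Then $|f_t|\le1$, and $\tilde f_t$ is the image of $f_t$ under a function in $\mathrm{Lip}_0$. The map $z\mapsto bz/\sqrt\Delta$ from $L^2(\mu)$ to $L^2(\nu)$ is $\beta$ times an isometry. Also $\|f_t-\tilde f_t\|_{L^1(\nu)}\le\beta^2\sqrt\Delta\,\|z_t-\tilde z_t\|_{L^1(\mu)}$. Since $2\kappa\sqrt\Delta=\eta$,

$$
\beta^2V_\mu(\tilde z_t)\le a_t-10\big(\|f_t\|_{L^2(\nu)}^2-\|\tilde f_t\|_{L^2(\nu)}^2\big)-2\kappa\|f_t-\tilde f_t\|_{L^1(\nu)}.
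$$

Lemma A.3 and (9) give

$$
\Phi(\mathcal Z_l,\mu)\le(20\Delta)^C\,\Phi(P\mathcal Z_{l-1},\mu). \tag{10}
$$

*Filter step.* Jensen's inequality gives $\|Pz\|_{L^q(\mu)}\le\|z\|_{L^q(\mu P)}$ for $q=1,2$. Moreover, $P$ fixes constants and contracts the maximum norm, and $\mu(Pz)=(\mu P)(z)$. Hence $V_\mu(Pz)\le V_{\mu P}(z)$. By (5),

$$
\Phi(P\mathcal Z_{l-1},\mu)\le\Phi(\mathcal Z_{l-1},\mu P). \tag{11}
$$

*Input layer.* For every $\mu$,

$$
\sup_{z\in\mathcal Z_0}G_\mu(z)=\Big\|\sum_v\sqrt{\mu_v}\,g_v\frac{x_v}{B_fb_v}\Big\|_2.
$$

This is a 1-Lipschitz function of $g$ with mean at most one. Gaussian concentration gives $\log\Phi(\mathcal Z_0,\mu)\le\beta+14\beta^2$.

*Conclusion.* Iterate (10) and (11), and use Jensen's inequality together with $V_\mu\ge0$:

$$
\mathbb E\sup_{z\in\mathcal Z_{d-1}}G_\mu(z)\le1+14\beta+\frac{C(d-1)\log(2\Delta)}\beta.
$$

Choose $\beta=\sqrt{d\log(2\Delta)}$ and take $\mu_v$ proportional to $b_v^2\mathbf 1_{v\in I}$. This proves the Gaussian bound.

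For $\mathfrak R_i$, condition on the support $I$ of $\epsilon$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. For the GCN filter, $\mathbb E\sum_{v\in I}b_v^2=2\bar\Delta_i/Q_i$. Jensen's inequality completes the proof of Proposition 4.5. Substituting it into Proposition 4.4 proves Theorem 4.6. ∎

### B.3 Proof of Theorem 4.7

*Step 1: the activation.* Consider the nondecreasing members of $\mathrm{Lip}_0$, restricted to $[0,\infty)$, with the topology of locally uniform convergence. Let $(\psi_i)$ list each member of a countable dense subset infinitely often. Choose positive even integers with $k_{i+1}>(i+1)^2k_i$. The intervals $[1/(ik_i),\,i/k_i]$ are disjoint.

Define $\varphi(0)=0$, let $\varphi'(x)=\psi_i'(k_ix)$ almost everywhere on the $i$-th interval, and let $\varphi'=0$ elsewhere. Then $\varphi\in\mathrm{Lip}_0$ is nondecreasing, and

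$$
|k_i\varphi(x/k_i)-\psi_i(x)|\le1/i\qquad(0\le x\le i).
$$

Suppose that $H_{l-1}=fw^\top$ with $\|w\|_2=1$. Let $w'=(1/k,\dots,1/k)\in\mathbb R^{k^2}$ and $\theta_l=ww'^\top$. Then $\|w'\|_2=\|\theta_l\|_F=1$ and $H_l=k\varphi(\mathbf Ff/k)\,w'^\top$. So each layer can approximate any nondecreasing $\phi\in\mathrm{Lip}_0$ arbitrarily well on bounded nonnegative signals.

The last hidden layer and the output can together approximate $\frac12(\phi-\phi')$ for any two such functions $\phi,\phi'$. For each function, use a block of $k^2/2$ neurons, with a suitable even $k$, incoming weights $w/k$, and outgoing weights $1/k$ or $-1/k$. Each block contributes $1/2$ to the squared norm of each of the two weight matrices.

*Step 2: the graph.* Let $R\ge4$ be a large even integer. Given positive integers $\alpha_0=1,\alpha_1,\dots,\alpha_{d-1}$, build a tree with its root at level $d-1$ and its leaves at level $0$. Give each node at level $k\ge1$ enough children to make $D_v=R\alpha_k^2$. Join the leaves by an $(R-2)$-regular circulant graph, so that they have $D_v=R$. Give every node the scalar feature $1$.

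In a disjoint union of these components, $b_v=\alpha_k$ at level $k$. From level $k\ge1$, the matrix $P=D^{-1}(\mathbf A+I)$ moves to level $k-1$ except with probability at most $2/R$.

If the layers apply $\phi_1,\dots,\phi_{d-1}\in\mathrm{Lip}_0$, the normalized signals are $z^{(0)}=1/b$ and $z^{(k)}=\phi_k(bPz^{(k-1)})/b$. They lie in $[-1,1]$. By induction, at level $k$ the signal $z^{(k)}$ is within $4k/R$ of $\zeta_k$, where

$$
\zeta_0=1,\qquad\zeta_k=\phi_k(\alpha_k\zeta_{k-1})/\alpha_k.
$$

Put $J=\lfloor\log_{16}\Delta_0\rfloor$ and $\lambda=\lfloor\sqrt\Lambda\rfloor$. For $1\le l\le d-2$ and $1\le j\le J$, a component of *kind* $(l,j)$ has $\alpha_l=4^j$, $\alpha_{d-1}=\lambda$, and all other $\alpha_k=1$. There are $K=(d-2)J\ge2$ kinds, and $K\ge c\,d\log(2\Delta_0)$.

Take $n_1$ components, divided as evenly as possible among $K'=\min(K,n_1)$ kinds. Their roots form $\mathcal C_1$, with label $+1$. All other nodes form $\mathcal C_2$. Then $\Delta\le\Delta_0$ and $\bar\Delta_1=\Delta_1=\lambda^2\le\Lambda$. Roots of the same kind have the same output under every network.

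*Step 3: shattering.* Prescribe a sign for each kind. For $l\le d-2$, let $\phi_l$ be the identity on $[0,1]$. On $[4^{j-1},4^j]$, give it slope $1$ if kind $(l,j)$ is positive and slope $1/3$ otherwise.

Among the first $d-2$ layers, only layer $l$ can change $\zeta$ in a component of kind $(l,j)$. Hence $\zeta_{d-2}=\phi_l(4^j)/4^j$. This lies in $[5/6,1]$ for a positive kind and in $[1/3,1/2]$ for a negative kind. Take

$$
\phi_{d-1}(x)=\tfrac12\big[(x-\lambda/3)^+-\min(x,\lambda/3)\big].
$$

The limiting output at the root is $\frac\lambda2(\zeta_{d-2}-\frac23)$. It has the prescribed sign and absolute value at least $\lambda/12\ge\sqrt\Lambda/24>\gamma$. For $R$ large enough, Step 1 therefore shows that $\mathcal H$ realizes every sign pattern on the kinds with margin $\gamma$.

*Step 4: the lower bounds.* Write $n,m,u,Q$ for $n_1,m_1,u_1,Q_1$. Let kind $k$ have $n^{(k)}$ roots, of which $m^{(k)}$ are labeled and $u^{(k)}$ are unlabeled. Then $n/(2K')\le n^{(k)}\le2n/3$. Put $X_k=m^{(k)}-n^{(k)}m/n$, so that $u^{(k)}/u-m^{(k)}/m=-QX_k$.

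Misclassify exactly the kinds with $X_k<0$. By Step 3,

$$
\mathbb E\sup_h\big[R(\mathbf Z_{u_1},h)-R_\gamma(\mathbf Z_{m_1},h)\big]\ge\frac Q2\sum_k\mathbb E|X_k|.
$$

If $X$ is a sum of independent centered variables bounded by one, with variance $s^2$, then $\mathbb EX^4\le3s^4+s^2$. Hölder's inequality gives

$$
\mathbb E|X|\ge s^3/\sqrt{\mathbb EX^4}\ge\tfrac12\min(s,s^2). \tag{12}
$$

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). So (12) applies to $X_k$, whose variance is

$$
n^{(k)}\,\frac{mu}{n^2}\cdot\frac{n-n^{(k)}}{n-1}\ge\frac1{6K'Q}.
$$

The expected gap is thus at least $\frac1{24}\min\{1,\sqrt{K'Q}\}$. Since $nQ\ge4$, we may replace $K'$ by $K$ in this minimum.

Step 3 also gives

$$
\mathfrak R_1(\mathcal H)\ge\gamma Q\sum_k\mathbb E\Big|\sum_{\text{roots }v\text{ of kind }k}\epsilon_v\Big|.
$$

Each inner sum has variance at least $1/(K'Q)$. Applying (12) again completes part (a).

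*Step 5: the activation $\tanh$.* Let $k=\lceil2\sqrt d\rceil$. Use $d-2$ kinds, where kind $l$ has $\alpha_l=2k$ and all other $\alpha$'s equal to one. Then $\Delta_1=1$ and $\Delta=4k^2\le36d$.

The layer construction of Step 1 realizes $k\tanh(x/k)$ and approximates the identity. Choose either function in each of the first $d-2$ layers, and the identity in the last hidden layer. If layer $l$ uses $k\tanh(x/k)$, the limiting output for kind $l$ is at most $1/2$. Otherwise it is at least $1-d/(3k^2)\ge11/12$, because $x-k\tanh(x/k)\le1/(3k^2)$ on $[0,1]$.

For large $R$, the kinds are therefore shattered around the level $0.7$ with margin $0.1$. Subtracting a constant from every output does not change $\mathfrak R_1$. The last argument of Step 4 proves part (b). ∎

### B.4 The sample-size dependence in (1)

Take an edgeless graph, the identity activation, any fixed depth, and $B_f=U_F(j)=1$. Let there be two classes of $n$ nodes each, and $m$ labeled nodes in total. Use $4m$ orthonormal feature vectors, $2m$ for each class, each repeated equally often. Put $\gamma=(4m)^{-1/2}$.

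For any split, choose the linear predictor with coordinates $\pm\gamma$ that has the correct sign on the feature vectors seen in training and the wrong sign on all others. It has norm one, zero empirical margin risk, and true risk at least $3/4$.

As $n\to\infty$, the term (1) tends to zero. For fixed $\delta$, the remaining terms in Theorem 4.6 of Teimuri et al. (2025) are $O(\min(m_1,m_2)^{-1/2})$. That bound therefore fails when $m_1,m_2$ are large and $n$ is sufficiently larger.
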